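\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\Lh}{\mathcal L_h}
\newcommand{\Bh}{\mathcal B_h}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Chaos and the Limits of Spatial Prediction in Gaussian Random Functional Dynamic Spatio-Temporal Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear dynamic spatio-temporal models are fitted mainly in order to predict at unmonitored sites. We determine when such prediction is possible, and how much a nonlinear model gains over kriging, for the equilibrium process of the Gaussian random functional dynamic spatio-temporal model (GRFDSTM) of Guha and Bhattacharya. As the network becomes dense, the error of the best predictor vanishes if and only if the Lyapunov exponent $\lambda$ of the evolutionary equation is nonpositive. Chaos creates a nugget out of perfectly smooth ingredients. For $\lambda<0$ and squared exponential kernels the sample paths are infinitely differentiable, but kriging is limited by the positive zero $\kappa$ of the moment Lyapunov function, which is almost surely finite. With $n$ noisy stations in dimension $d$, the best linear predictor has mean squared error $n^{-\kappa/(\kappa+d)}$, up to a logarithm, even if it uses the true covariance and the records at all times. A predictor built from the GRFDSTM posterior, which knows neither of the two functions and sees a single time slice, attains the optimal rate $n^{-1}$ up to logarithms. We also obtain exact orders for Mat\'ern kernels and at the critical point $\lambda=0$.
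\end{abstract}

\section{Introduction}

Monitoring networks record pollutants, rainfall or temperature at fixed stations, while the value of interest is often at a place that has no station. The standard answer is kriging, and every linear Gaussian dynamic model leads to a predictor of that form. Since the underlying processes are nonlinear, much effort has gone into nonlinear dynamic models \cite{CW}. Guha and Bhattacharya \cite{GB} avoided choosing a particular nonlinearity by writing
\begin{equation}\label{model}
Y_t(s)=f(X_t(s))+\epsilon_t(s),\qquad X_t(s)=g(X_{t-1}(s))+\eta_t(s),
\end{equation}
and treating $f$ and $g$ as Gaussian random functions. They proved that at each finite time the field is as smooth as its kernels, and they approximated its covariance in the nearly linear case. Their central claim, that the model predicts better than linear ones, rested on simulations and an informal argument.

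Two questions lie behind that claim. Does a sufficiently dense network determine the value at a new site? If so, does learning the nonlinear dynamics improve the rate, or only the constant? We answer both for the process in equilibrium. The answers depend on $g$ through two numbers attached to the time series at a single site: the Lyapunov exponent $\lambda$, and the positive zero $\kappa$ of the moment Lyapunov function. For squared exponential kernels and a grid of $n$ stations in $\R^d$, the mean squared errors are as follows. The last row holds up to logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\hline
& Best linear predictor & Best predictor\\
\hline
$\lambda>0$ & positive limit & the same positive limit\\
$\lambda=0$, no measurement error & $1/\log n$ & tends to zero\\
$\lambda<0$, state observed exactly & $n^{-\kappa/d}$ & faster than every power\\
$\lambda<0$, full model with measurement error & $n^{-\kappa/(\kappa+d)}$ & $n^{-1}$, even with $f,g$ unknown\\
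\hline
\end{tabular}
\end{center}

After reviewing earlier work, we construct the equilibrium process and describe its covariance and sample paths. We then turn to prediction, where Theorems \ref{thm:threshold}--\ref{thm:posterior} are the main results. The Appendix contains all proofs.

\section{Existing Approaches to Prediction of Nonlinear Spatial Fields}

For Gaussian fields kriging is optimal, and its error is governed by the covariance near the origin \cite{Stein}. The closest results beyond that case concern pointwise functions of finitely many Gaussian fields. Hirano and Yajima \cite{HY}, and in greater generality Bevilacqua and Araya \cite{BA}, show that kriging remains asymptotically efficient for Mat\'ern-type latent fields if the transformation is regular enough. The latter authors also construct counterexamples to efficiency outside their conditions. We use their Hermite expansion of the covariance and their formula for the error of an oracle. The equilibrium of \eqref{model}, however, involves infinitely many Gaussian fields. Its regularity is dictated by the dynamics, and it need not be a function of those fields at all. In regression, Giordano, Ray and Schmidt-Hieber \cite{GRS} prove that Gaussian process methods are polynomially suboptimal in the worst case over compositional functions. Our comparison is for one stationary field, against kriging with its true covariance.

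A second line of work comes from physics. Pikovsky \cite{Pik} studied two copies of a map under nearly identical noise. Kuramoto and Nakao \cite{KN,NK} found power-law correlations with parameter-dependent exponents in arrays of uncoupled units under long-wave random forcing, and explained them through a random multiplicative approximation. The exponent in Theorem \ref{thm:cov}(b) is the one their reasoning predicts. For linear random recursions, the corresponding power laws are theorems of Kesten \cite{Kes73} and Goldie \cite{Goldie}.

Rigorous nonlinear results mostly concern trajectories driven by exactly the same noise \cite{BS,LY,FGS}. Goverse, Homburg and Lamb \cite{GHL} establish a trichotomy in the sign of $\lambda$ for circle endomorphisms without critical points. Related thresholds occur for deep Gaussian processes, which draw a new function at each layer \cite{DGST,KM}. From \cite{BS,GHL} we borrow the construction of sub- and supermartingales out of eigenfunctions of a tilted transition operator. Here two sites receive slightly different noise, the state space is unbounded, $g$ has critical points, and increments of every order are needed. To our knowledge, neither the threshold for spatial prediction nor any of the rates below has been established for a nonlinear dynamic spatio-temporal model.

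\section{The GRFDSTM in Equilibrium}

In \eqref{model} let $s\in\R^d$ and $t\in\Z$. The fields $\eta_t$ and $\epsilon_t$ are centered, stationary, Gaussian, mutually independent and identically distributed over time. We scale the state so that $\eta_t$ has variance one. Its correlation function $\rho$ is Mat\'ern with smoothness $\nu\in(0,\infty)$, or squared exponential, which we denote by $\nu=\infty$. The covariance $c_\epsilon$ of $\epsilon_t$ is either zero or a kernel with the same $\nu$ and its own variance and range.

The \emph{GRFDSTM prior} $\Pi$ makes $f$ and $g$ independent Gaussian random functions with means $\beta_{0f}+\beta_{1f}x$ and $\beta_{0g}+\beta_{1g}x$, where $|\beta_{1g}|<1$. Their kernels are squared exponential, with variances $\sigma_f^2,\sigma_g^2>0$. One data set is generated by one pair $(f,g)$, so $P$ and $E$ are conditional on that pair. Constants may depend on $f$, $g$ and the kernels. We write $x\asymp y$ if $x/y$ stays between two positive constants in the limit considered.

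\subsection{Assumptions and Some Existential Issues}

Put $G(x,D)=\int_0^1g'(x+vD)\,dv$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $g$ is $C^\infty$, each derivative has at most polynomial growth, $|g(x)|\le\theta|x|+b$ for some $\theta<1$, and $\sup|g'|>1$.
\item[(A2)] For some $p_0,C>0$ and all $x,D$, we have $\int_x^{x+1}|G(y,D)|^{-p_0}dy\le C(1+|x|+|D|)^C$.
\item[(A3)] $f$ is $C^\infty$ and not periodic, and it and each derivative have at most polynomial growth.
\item[(A4)] For some $\theta_1<1$, there are arbitrarily long intervals on which $|g'|\le\theta_1$.
\end{itemize}
Neither function need be monotone. Condition (A4) is used only for sample paths.

\begin{proposition}\label{prop:exist}
(a) There is a unique law of a time-stationary solution of \eqref{model} in which each $\eta_t$ is independent of the past. It is spatially stationary. At any finite set of sites, the state converges to it in total variation from every initial condition.

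(b) At a single site of this equilibrium process, the quantities
\[
\lambda=E\log|g'(X_0)|,\qquad \Lambda(p)=\lim_{T\to\infty}\frac1T\log E\prod_{t=1}^T|g'(X_t)|^p\quad(p>0)
\]
exist and are finite. If $\lambda<0$, there is $\kappa\in(0,\infty)$ such that $\Lambda(p)$ has the sign of $p-\kappa$. If $\lambda\ge0$, then $\Lambda(p)>0$ for all $p>0$, and we set $\kappa=0$.
\end{proposition}

Note that $\lambda$ and $\kappa$ do not depend on $\rho$, $f$ or $c_\epsilon$.

\begin{proposition}\label{prop:prior}
Conditions (A1)--(A4) hold $\Pi$-almost surely. For every $\sigma_g>0$, both $\{\lambda<0\}$ and $\{\lambda>0\}$ have positive prior probability. Moreover $\Pi(\lambda<0)\to1$ as $\sigma_g\to0$.
\end{proposition}

\subsection{Dependence and Covariance Structure}

For $0\le x\le1$ let $x^\infty=\one_{\{x=1\}}$. Define
\[
\m(\delta)=\delta^\kappa\ \ \text{if }\lambda<0,\qquad
\m(\delta)=\frac1{\log(1/\delta)}\ \ \text{if }\lambda=0,\qquad
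\m(\delta)=1\ \ \text{if }\lambda>0.
\]

\begin{theorem}\label{thm:cov}
(a) There are autocovariance sequences $a_k(\cdot)$, $1\le k\le\infty$, depending only on $f$ and $g$, such that
\[
\operatorname{Cov}\big(Y_t(s),Y_{t+j}(s+v)\big)=\sum_{1\le k\le\infty}a_k(j)\rho(v)^k+c_\epsilon(v)\one_{\{j=0\}}.
\]

(b) Let $\delta=\arccos\rho(v)$. For every $p>\kappa$, as $v\to0$,
\[
E|f(X_0(v))-f(X_0(0))|^p\asymp\m(\delta).
\]

(c) Write $a_k=a_k(0)$ and $A(K)=\sum_{K\le k\le\infty}a_k$. Then $A(K)\asymp\m(K^{-1/2})$ as $K\to\infty$. In particular, the nugget $a_\infty$ is positive if and only if $\lambda>0$.
\end{theorem}

The covariance is thus a sum of separable terms of shorter and shorter range. The dynamics determines how much variance the short ranges carry.

\subsection{Sample Path Properties}

The finite-time smoothness theorem of \cite{GB} survives in equilibrium exactly when $\lambda<0$.

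\begin{theorem}\label{thm:paths}
(a) Suppose that $\lambda<0$ and that $\eta_t,\epsilon_t$ have $C^k$ sample paths, where $0\le k\le\infty$. Then $X_t$ and $Y_t$ have versions with $C^k$ sample paths.

(b) If $\lambda\ge0$, then $|X_t(s+v)-X_t(s)|/|v|\to\infty$ in probability as $v\to0$.
\end{theorem}

For $\nu=\infty$ and $\lambda<0$, almost every surface is infinitely differentiable. By Theorem \ref{thm:cov}, however, the field is $j$ times differentiable in mean square only for $2j<\kappa$. The reason is that rare runs of expansion create steep fronts, and these dominate second moments. A linear predictor must use the same weights whether or not a front is present.

\section{Prediction at an Unmonitored Site}

The stations form the grid $S_h=(h\Z^d\cap[-1,1]^d)\setminus\{0\}$, with $n\asymp h^{-d}$ points. The data are
\[
Z_t(s)=Y_t(s)+\varsigma\, e_t(s),\qquad s\in S_h,\ t\in\Z,
\]
where the $e_t(s)$ are independent standard normal measurement errors and $\varsigma\ge0$. The case $\varsigma=0$ is the observation scheme of \cite{GB}. The target is $Y_0(0)$.

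Let $\Bh$ be the smallest mean squared error among all functions of the data. Let $\Lh$ be the infimum among affine combinations of the data. Both allow complete knowledge of the model. In particular, $\Lh$ is a lower bound for every linear Gaussian model with given parameters.

\subsection{The Threshold for Consistent Prediction}

\begin{theorem}\label{thm:threshold}
For every $\nu\in(0,\infty]$ and $\varsigma\ge0$, we have $\Lh\ge\Bh\ge a_\infty$, and both errors tend to $a_\infty$ as $h\to0$. Hence consistent spatial prediction is possible if and only if $\lambda\le0$.
\end{theorem}

The lower bound persists if the states at all stations and all innovations at the target site are revealed. By Proposition \ref{prop:prior}, this obstruction has positive prior probability however small $\sigma_g$ is.

\subsection{Rates without Measurement Error}

\begin{theorem}\label{thm:rates}
Let $\varsigma=0$ and $1<\nu\le\infty$.

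(a) If $\lambda=0$, then $\Lh\asymp1/\log(1/h)$. If $\lambda<0$, then $\Lh\asymp h^{\min(\kappa,2\nu)}$.

(b) Suppose that $\lambda<0$ and that the state is observed, in the sense that $f$ is one-to-one and $c_\epsilon=0$. For $\nu<\infty$,
\[
\Bh\asymp\begin{cases}h^{\nu\min(\kappa,2)},&\kappa\ne2,\\ h^{2\nu}\log(1/h),&\kappa=2.\end{cases}
\]
For $\nu=\infty$, we have $\Bh=O(h^N)$ for every $N$. In this setting, kriging is therefore rate optimal if and only if $\kappa\ge2\nu$.
\end{theorem}

Once $\nu>\kappa/2$, smoother innovations no longer improve the rate of kriging. The optimal predictor keeps improving, because it interpolates the innovations and then runs the dynamics.

\subsection{Prior Specification and Prediction with Unknown Functions}

We now return to the full model, with non-injective $f$ and spatially correlated $\epsilon_t$. Take $\nu=\infty$, $c_\epsilon\ne0$ and $\varsigma>0$. The statistician does not know $f$ or $g$ and fits the GRFDSTM with prior $\Pi$ and the given kernels and $\varsigma$. The fitted model may be in equilibrium. It may also be started from a fixed stationary Gaussian law at any time $-t_0$ with $t_0\ge(\log n)^2$.

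Enumerate $\mathcal S=h\Z^d\cap[0,1]^d$ as $s_1,\dots,s_{n'}$. Let $m_i$ be the median of the posterior predictive distribution of $Z_0(0)$ given $\{Z_0(s_j-s_i):j<i\}$, truncated to $[-(\log n)^2,(\log n)^2]$. All these sites belong to $S_h$. Put
\[
\widehat Y=\frac1{n'}\sum_{i=1}^{n'}m_i.
\]
This predictor uses only the data at time zero. Averaging predictive distributions over sample sizes is a standard information-theoretic device for independent data \cite{YB}. Here spatial stationarity takes the place of exchangeability.

\begin{theorem}\label{thm:posterior}
In this setting, for $\Pi$-almost every $(f,g)$ with $\lambda<0$, there are $c,C>0$ such that for all large $n$,
\begin{align*}
\text{(a)}\quad&c\,n^{-1}\le\Bh\le E\big(\widehat Y-Y_0(0)\big)^2\le n^{-1}(\log n)^C;\\
\text{(b)}\quad&c\,(n\log n)^{-\kappa/(\kappa+d)}\le\Lh\le Cn^{-\kappa/(\kappa+d)}.
\end{align*}
\end{theorem}

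Since $\kappa<\infty$, the GRFDSTM predictor beats every linear predictor by the polynomial factor $n^{d/(\kappa+d)}$, up to logarithms. Not knowing $f$ and $g$, and seeing only one time slice, together cost at most a power of $\log n$.

\section{Discussion and Concluding Remarks}

The results confirm the predictive claim of \cite{GB} and locate its boundary. When the dynamics is stable on average, the Gaussian random function prior yields a nearly optimal predictor, and no choice of covariance function matches it. When the dynamics is chaotic, no method is consistent. A nugget seen in data can then come from the dynamics alone, without measurement error or small-scale forcing.

The scope has three limits. The rates concern the equilibrium, so time tends to infinity before the network is refined. Theorem \ref{thm:posterior} treats the hyperparameters as given and says nothing about the cost of computing $\widehat Y$. Finally, for the full model with $\varsigma=0$ we have not found the exact order of $\Bh$, although adding artificial noise shows that the upper bound in Theorem \ref{thm:posterior}(a) still holds.

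\section*{Appendix}

Constants $c,C>0$ may change from line to line. Let $W(u)=e^{|u|}$ and fix $\theta'\in(\theta,1)$. At a single site write $U_t=g(X_t)$, so that $X_{t+1}=U_t+\eta_{t+1}$. Fix a nondegenerate compact interval $I_+$ on which $|g'|\ge\vartheta>1$.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
(a) At finitely many distinct sites, the state is a Markov chain with a positive continuous transition density, because $\rho$ is strictly positive definite. By (A1), $\sum_iV(x_i)$ satisfies a geometric drift condition for $V=W^p$ and for $V(x)=1+|x|^p$, for every $p>0$. Hence there is a unique stationary law, it integrates $V$, and convergence to it is geometric in the weighted total variation norm \cite[Chapters 15--16]{MT}. The same holds for $U_t$. Uniqueness gives Kolmogorov consistency and spatial stationarity.

The density $\pi$ of $X_1=U_0+\eta_1$ satisfies
\begin{equation}\label{density}
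\pi(x)\le Ce^{-|x|}\ \text{ on }\R,\qquad \pi(x)\ge c\ \text{ on }[0,1],
\end{equation}
with constants depending only on $\theta$ and $b$. With (A2), this shows that $\lambda$ is finite.

(b) Let $\mathbb B$ be the space of continuous functions with $\|\psi\|=\sup|\psi|/W<\infty$. For $p\ge0$ and standard normal $\eta$, put
\[
\K_p\psi(u)=E\big[|g'(u+\eta)|^p\,\psi(g(u+\eta))\big].
\]
This Gaussian convolution and its derivative are bounded by $C\|\psi\|W^{\theta'}$, so $\K_p$ is compact by the Arzel\`a--Ascoli theorem. Write $e^{\Lambda_0(p)}$ for its spectral radius. The chain stays in $I_+$ for one more step with probability at least $c$, so $e^{\Lambda_0(p)}\ge c\vartheta^p$.

By the Krein--Rutman theorem, $\K_p\psi_p=e^{\Lambda_0(p)}\psi_p$ for some nonzero $\psi_p\ge0$. This equation makes $\psi_p$ strictly positive and $O(W^{\theta'})$. Normalize it so that $\psi_p\le W$. It follows that
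\[
\Lambda_0(p)=\lim_T T^{-1}\log E\Big[W(U_T)\prod_{t=1}^T|g'(X_t)|^p\Big].
\]
Thus $\Lambda_0$ is convex, $\Lambda_0(0)=0$, and $\Lambda_0(p)\to\infty$. Removing the factor $W(U_T)$ can only decrease the expectation. By H\"older's inequality, the lower limit without that factor is at least $(p/p')\Lambda_0(p')$ for each $0<p'<p$. Letting $p'\uparrow p$ gives $\Lambda=\Lambda_0$.

Suppose $\lambda<0$. Choose $\eps>0$ such that $j=\max(|g'|,\eps)$ has $E\log j(X_0)<0$. Replacing $|g'|$ by $j$ gives an analytic family of operators that dominate $\K_p$. By geometric ergodicity, $1$ is a simple dominant eigenvalue at $p=0$. The perturbed eigenvalue is $1+pE\log j(X_0)+O(p^2)$. So $\Lambda(p)<0$ for small $p$, and convexity gives $\kappa$.

Finally, take logarithms and expectations in
\[
e^{\Lambda(p)}\psi_p(U_0)=E\big[|g'(X_1)|^p\psi_p(U_1)\mid U_0\big].
\]
This is legitimate because $\log\psi_p(u)=O(1+u^2)$. Jensen's inequality gives $\Lambda(p)\ge p\lambda$. Equality would make $|g'|^p\,\psi_p\circ g$ constant, and then $\psi_p$ and $|g'|$ constant, contrary to (A1). Hence $\Lambda(p)>0$ when $\lambda\ge0$.
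\end{proof}

We record a consequence. If $\Lambda(p)\ne0$, let $\chi_p=2W\pm C\psi_p$, with the sign opposite to that of $\Lambda(p)$. Since $\K_pW\le W/2$ outside a compact set, a large $C$ gives
\begin{equation}\label{chi}
\K_p\chi_p\le\chi_p-W,\qquad \chi_p\ge W-C',\qquad\text{and}\quad\chi_p\ge W\ \text{ if }\Lambda(p)<0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:prior}]
Let $g^*$ be the centered part of $g$. By stationarity and the Borel--Cantelli lemma, $g^*$ and all its derivatives are $o(|x|)$. The process $g^*$ is ergodic. It has full support in each $C^1[-M,M]$, since its reproducing kernel space contains all polynomial multiples of a Gaussian function. So, almost surely, its translates approximate every $C^1$ function on every compact interval. This gives (A1) and (A4). The same argument makes $f'$ unbounded, which gives (A3).

For (A2), put $V=(G,\partial_xG,\partial_x^2G)$ and $N=1+|x|+|D|$. If $\mu$ is the spectral measure of $g^*$, then $G(\cdot,D)$ has spectral measure $4D^{-2}\sin^2(\omega D/2)\mu(d\omega)$. The covariance matrix of $V$ is therefore nonsingular and continuous in $D$. After multiplication by $D^2$, it has a nonsingular limit as $|D|\to\infty$. So $V$ has density at most $CN^3$, and Fubini's theorem gives
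\[
\iint|V|^{-5/2}N^{-6}\,dx\,dD<\infty\quad\text{almost surely.}
\]
Also $|\nabla V|\le CN$. If $|V(x,D)|\le\eps\le1$, a disc of radius $c\eps/N$ contributes at least $c\eps^{-1/2}N^{-8}$ to the integral. Hence $|V|\ge cN^{-16}$ everywhere.

We can now divide $[x,x+1]$ into $CN^{17}$ intervals, on each of which one coordinate of $V$ has modulus at least $cN^{-16}$. On such an interval, the mean value theorem shows that $\{|G|\le\eps\}$ has measure at most $C(\eps N^{16})^{1/2}$. This proves (A2) with $p_0=1/4$.

The event $\sup_x(|g^*|+|g^{*\prime}|)/(1+|x|)\le\eps$ is a centered ball for a Gaussian measure on a separable Banach space. Its probability is positive and tends to one as $\sigma_g\to0$. For small $\eps$, on this event,
\[
\lambda\le\log E|g'(X_0)|\le\log(|\beta_{1g}|+C\eps)<0.
\]

Lastly, write the kernel of $g$ as $\sigma_g^2e^{-\alpha(x-y)^2}$. The function $k_M(x)=e^{-\alpha x^2}\sin Mx$ lies in its reproducing kernel space, and $|k_M|\le1$. By \eqref{density}, the exponent of $g+k_M$ is at least
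\[
c\int_0^1\log^+|g'+k_M'|\,dx-C\int e^{-|x|}\log^-|g'+k_M'|\,dx,
\]
where $c,C$ depend on $g$ but not on $M$. The first integral tends to infinity with $M$. The second has bounded prior mean, because $g'(x)$ has a bounded density. So for some $M$ the exponent is positive with positive probability. The laws of $g$ and $g+k_M$ are equivalent by the Cameron--Martin theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}(a)]
Consider the conditional law of the stationary path at one site given its innovation sequence. The conditional law of the path up to time $t$ depends only on the innovations up to time $t$. Given the innovations at finitely many sites, draw the paths independently from these conditional laws. The result is a stationary solution in which each innovation is independent of the past. By uniqueness it is the equilibrium. Thus, \emph{given the innovations, the paths at distinct sites are independent, and the law of each depends only on the innovations at its own site.}

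Let $F_t^{(k)}(s)$, for $1\le k<\infty$, be the projection of $E[f(X_t(s))\mid\eta_\cdot(s)]$ onto the $k$th Wiener chaos of the sequence $\eta_\cdot(s)$. Let $F_t^{(\infty)}(s)=f(X_t(s))-E[f(X_t(s))\mid\eta_\cdot(s)]$. Then
\begin{equation}\label{chaos}
f(X_t(s))=Ef(X_0)+\sum_{1\le k\le\infty}F_t^{(k)}(s).
\end{equation}
Put $a_k(j)=E[F_0^{(k)}(s)F_j^{(k)}(s)]$. Mehler's formula \cite{Janson} states that, for two standard Gaussian sequences with coordinatewise correlation $\varrho$, different chaoses remain orthogonal and inner products in the $k$th chaos are multiplied by $\varrho^k$. Together with the conditional independence above, it shows that the fields $F^{(k)}$ are mutually uncorrelated, with covariances $a_k(j)\rho(v)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}(b)]
\emph{Step 1: the pair chain.} The innovations at the two sites can be written as $\eta$ and $\eta'=\eta\cos\delta+\xi\sin\delta$, with $\eta,\xi$ independent standard normals. Consider the chain
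\[
z=(u,u')\longmapsto z_1=\big(g(u+\eta),\,g(u'+\eta')\big),
\]
with transition operator $Q$. We write $E_z$ for expectation given $z$, and $E$ for the stationary expectation. Put
\[
D=u'-u,\quad r=|D|+\delta,\quad w=\max(W(u),W(u')),\quad J=|g'(u+\eta)|,
\]
\[
M_p=E[wr^p],\qquad \Gamma_R=\{w\le R,\ |D|\ge1/R\}.
\]
A subscript $t$ denotes the value after $t$ steps, and $W,\psi_p,\chi_p$ are evaluated at $u$. Note that $w\le3W$ when $r\le1$, and that all moments of $w$ are bounded uniformly in $\delta$. All estimates below are uniform in small $\delta$.

Let $\wp$ denote a quantity of the form $C(1+|u|+|u'|+|\eta|+|\xi|)^C$, and let $\wp_0$ denote one that involves $u,u'$ only. Taylor's formula gives
\begin{equation}\label{lin}
|D_1-g'(u+\eta)(D+\delta\xi)|\le\wp r^2,\qquad |r_1/r-J|\le\wp\,(r+\delta/r),\qquad r_1\le\wp r.
\end{equation}
Also $E_z[\wp w_1]\le Cw^{\theta'}$. Let $0<\gamma\le\min(p,1)$, so that $|x^p-y^p|\le C|x-y|^\gamma(x+y)^{p-\gamma}$ for $x,y\ge0$. For $\psi\in\mathbb B$ we obtain
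\begin{equation}\label{key}
|Q(\psi r^p)-r^p\K_p\psi|\le Cw^{\theta'}r^p\{r^\gamma+(\delta/r)^\gamma\},\qquad Q(wr^p)\le Cw^{\theta'}r^p.
\end{equation}

\emph{Step 2: three lemmas.}

\begin{lemma}\label{lem:moment}
If $p>0$ and $\Lambda(p)\ne0$, then $M_p\le C\{\delta^p+P(\Gamma_R)\}$ for all sufficiently large $R$.
\end{lemma}
\begin{proof}
Stationarity, the second bound in \eqref{key}, and $Cw^{\theta'}\le w/2+C'$ give $M_p\le CE[Wr^p]$. Stationarity applied to $\chi_pr^p$, with \eqref{chi} and \eqref{key}, then gives
\[
M_p\le CE\big[w^{\theta'}r^p\{r^\gamma+(\delta/r)^\gamma\}\big].
\]
Given $\eps>0$, we have $w^{\theta'}r^\gamma\le\eps w$ outside $\Gamma_R$ if $R$ is large and $\delta$ is small. Also $r^p(\delta/r)^\gamma\le\eps r^p+C_\eps\delta^p$. Take $\eps$ small and absorb the resulting multiples of $M_p$.
\end{proof}

Let $O_\eps=\{|u-g(0)|<1,\ r<\eps\}$.

\begin{lemma}\label{lem:collapse}
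Given $R$ and $\eps>0$, there are $T$ and $c>0$ such that $P_z(z_T\in O_\eps)\ge c$ whenever $w\le R$ and $\delta\ge0$ is small enough.
\end{lemma}
\begin{proof}
For each $D$ there is $x$ with $|g(x+D)-g(x)|\le\theta'|D|$. Otherwise this difference would have constant sign, and summing over $x=0,D,2D,\dots$ would contradict (A1). So, when $\delta=0$, suitable innovations shrink $|D|$ by the factor $\theta'$ at each of $T-1$ steps and then make $u+\eta=0$. One value of $T$ leads into $O_\eps$ from all of $\{w\le R\}$. The probability in question is thus positive at $\delta=0$. It is lower semicontinuous in $(z,\delta)$, and compactness finishes the proof.
\end{proof}

\begin{lemma}\label{lem:flux}
Let $H,I\ge0$ be integrable functions, which may depend on $\delta$, with $QH\ge H-I$. Suppose that $H=0$ on $\Gamma_R$ and $H\ge c$ on $O_\eps$, where $R,c,\eps$ do not depend on $\delta$. Then $P(\Gamma_R)\le C\,EI$.
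\end{lemma}
\begin{proof}
Since $E(QH-H)=0$, we have $E|QH-H|\le2EI$. The operator $Q$ is a contraction on $L^1$ of the stationary law, so $E|Q^TH-H|\le2T\,EI$. By Lemma \ref{lem:collapse}, $Q^TH-H$ is bounded below by a positive constant on $\Gamma_R$.
\end{proof}

We now show that
\begin{equation}\label{goal}
P(\Gamma_R)\asymp\m(\delta)\quad\text{for each sufficiently large }R.
\end{equation}

\emph{Step 3: the case $\lambda<0$.} Let $\gamma=\min(1,\kappa)/2$ and $q=\kappa+\gamma/2$. Put $F=\psi_\kappa r^\kappa+\chi_qr^q$. Since $\chi_q\ge1$ outside a compact set and $\psi_\kappa>0$, there is $r_*\le1$ such that $F\ge r^q$ for $r\le r_*$. For $c_0\in(0,1)$ define
\[
H=(c_0-F)_+\one_{\{r\le r_*\}}.
\]
Everywhere $H\ge c_0-F-Cwr^{\kappa+\gamma}$. At a point with $H>0$, \eqref{chi} and \eqref{key} therefore give
\[
QH-H\ge Wr^q-Cwr^{\kappa+\gamma}-Cw\delta^\gamma r^{\kappa-\gamma},
\]
with $C$ independent of $c_0$. At such a point $r^q<c_0$. Choose $c_0$ so small that this forces $r<1/R$ and makes the first term dominate the second. Where $H=0$, trivially $QH\ge H$. Also $H\ge c_0/2$ on $O_\eps$ for small $\eps$. Lemmas \ref{lem:flux} and \ref{lem:moment} give
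\[
P(\Gamma_R)\le C\delta^\gamma M_{\kappa-\gamma}\le C\delta^\kappa+C\delta^\gamma P(\Gamma_R).
\]
This proves the upper bound in \eqref{goal}, and hence
\begin{equation}\label{Mp}
M_p\le C\delta^{\min(p,\kappa)}\qquad(p\ne\kappa).
\end{equation}

For the lower bound, take a large constant $B$ and now put
\[
F=\psi_\kappa r^\kappa-B\delta^\gamma\chi_{\kappa-\gamma}r^{\kappa-\gamma}.
\]
As $\psi_\kappa\le W\le\chi_{\kappa-\gamma}$, the inequality $F>0$ implies $B(\delta/r)^\gamma<1$. On $\{F>0\}$ we thus have, with $C$ independent of $B$,
\[
QF-F\ge B(\delta/r)^\gamma Wr^\kappa-Cwr^\kappa\{r^\gamma+(\delta/r)^\gamma\}\ge-2Cwr^{\kappa+\gamma},
\]
provided $B\ge3C$. Since $E(QF_+-F_+)=0$, it follows that
\begin{equation}\label{sub}
E[\one_{\{F\le0\}}QF_+]\le2CM_{\kappa+\gamma}.
\end{equation}
The set $\{r^\gamma\le B\delta^\gamma,\ |u|\le B\}$ lies in $\{F\le0\}$. By \eqref{Mp}, it has probability at least $1/2$ for large $B$. From any point of it, and for any fixed $B'$, the event $\{u+\eta\in I_+,\ B'\le\xi\le B'+1\}$ has probability at least $c$. On that event $u_1\in g(I_+)$, and $r_1\ge(B'-B^{1/\gamma})\delta$ by \eqref{lin}. For large $B'$ this gives $F(z_1)\ge c\delta^\kappa$. So \eqref{sub} yields $M_{\kappa+\gamma}\ge c\delta^\kappa$, and Lemma \ref{lem:moment} completes \eqref{goal}.

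\emph{Step 4: the case $\lambda\ge0$.} Put $\zeta=\eta'-\eta$. Then $r_1=|G(u+\eta,D+\zeta)||D+\zeta|+\delta$, so
\[
r/r_1\le(1+|\zeta|/\delta)\max\{1,|G(u+\eta,D+\zeta)|^{-1}\}.
\]
Given $\zeta$, the variable $\eta$ is normal with mean $-\zeta/2$ and variance $\cos^2(\delta/2)$. Hence (A2) gives
\begin{equation}\label{neg}
E_z[(r/r_1)^{p_0}+J^{-p_0}]\le\wp_0.
\end{equation}
Let $\gamma=\min(1,p_0/4)$ and $\mathcal E=\log(r_1/r)-\log J$. We have $|\log x-\log y|\le\gamma^{-1}(|x-y|/\min(x,y))^\gamma$. With \eqref{lin}, \eqref{neg} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{logerr}
(E_z\mathcal E^2)^{1/2}\le\wp_0\{r^\gamma+(\delta/r)^\gamma\}.
\end{equation}

We claim that
\begin{equation}\label{escape}
r/\delta\to\infty\ \text{ in probability as }\delta\to0.
\end{equation}
Fix $B$ and $T$. By \eqref{neg}, $r_0/r_T$ is tight, so $P(r_0>\delta^{2/3},\,r_T\le B\delta)\to0$. On $\{r_0\le\delta^{2/3}\}$, iterating \eqref{lin} gives
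\[
D_T/\delta=J_{1,T}D_0/\delta+\sum_{t=1}^TJ_{t,T}\,\xi_t+O_P(\delta^{1/3}),\qquad J_{t,T}=\prod_{j=t}^Tg'(X_j).
\]
Given $z_0,\eta_1,\dots,\eta_T$, the main term is normal with variance $v_T=\sum_tJ_{t,T}^2$. Therefore
\[
\limsup_{\delta\to0}P(r\le B\delta)\le E\min\{1,(B+1)v_T^{-1/2}\}.
\]
Now $v_T$ has the law of $\sum_{k<T}\prod_{j=0}^kg'(X_{-j})^2$. The partial sums of an integrable stationary ergodic sequence with nonnegative mean almost surely do not tend to $-\infty$ \cite{Kes75}. So this series diverges, and \eqref{escape} follows. In particular $E[\wp_0(\delta/r)^p]\to0$ for each $p>0$.

If $\lambda>0$, the identity $E\log r_1=E\log r$ gives $\lambda=-E\mathcal E\le CM_\gamma+o(1)$. Lemma \ref{lem:moment} then proves \eqref{goal}.

Suppose $\lambda=0$, and put $L=\log(1/\delta)$. By geometric ergodicity and (A2), the function
\[
\varphi(u)=\sum_{t\ge1}E\big[\log|g'(X_t)|\,\big|\,U_0=u\big]
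\]
has polynomial growth. The variable $\mu=\log J+\varphi(u_1)-\varphi(u)$ satisfies $E_z\mu=0$, and its law does not depend on $\delta$. Moreover $E\mu^2>0$. Indeed, the law of $(U_0,X_1)$ is equivalent to the product of its marginals. So $\mu=0$ would make $\varphi(U_0)$, and then $|g'(X_1)|$, almost surely constant, contrary to (A1).

Let $y=\log(r/\delta)+\varphi(u)$, so that $y_1-y=\mu+\mathcal E$. Then
\begin{equation}\label{square}
Q(y^2)-y^2=E_z(\mu+\mathcal E)^2+2yE_z\mathcal E,\qquad |yE_z\mathcal E|\le\wp_0\{Lr^\gamma+(\delta/r)^{\gamma/2}\}.
\end{equation}
Take expectations and use $\mu^2\le2(\mu+\mathcal E)^2+2\mathcal E^2$. This gives $E\mu^2\le CLM_\gamma+o(1)$. By Lemma \ref{lem:moment}, $P(\Gamma_R)\ge c/L$.

For the reverse bound, put
\[
F=\frac{y^2-L^2}{2L}+\chi_{\gamma/2}\min(r,1)^{\gamma/2}.
\]
Replacing $\min(r_1,1)$ by $r_1$ changes $F(z_1)$ by at most $Cw_1r_1^\gamma$. For $r\le1$, \eqref{chi}, \eqref{key} and \eqref{square} thus give
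\[
QF-F\le-Wr^{\gamma/2}+Cw(r^\gamma+1/L).
\]
Choose $r_*<1/R$ so that the right side is at most $Cw/L$ for $r\le r_*$.

With $x=\log r+\varphi(u)$, the first term of $F$ equals $x+x^2/(2L)$. Since $\chi_{\gamma/2}\ge W-C$, we have $F\ge c_0$ on $\{r\ge r_*\}$ for some real $c_0$ independent of $\delta$. On $O_\eps$ we have $-L-C\le x\le\log\eps+C$. For small $\eps$ and large $L$, this gives $F\le\frac13\log\eps+C\le c_0-1$ there. Lemma \ref{lem:flux}, with $H=(c_0-F)_+$ and $I=Cw/L$, yields $P(\Gamma_R)\le C/L$. This completes \eqref{goal}.

\emph{Step 5: conclusion.} We have $|f(u'+\eta')-f(u+\eta)|\le\wp r$. So the $p$th moment of this difference is at most $CM_p\le C\m(\delta)$ for $p>\kappa$. Its conditional $p$th moment is continuous in $(z,\delta)$. It is positive on the compact set $\Gamma_R$ when $\delta=0$, because $f$ is not periodic. The lower bound now follows from \eqref{goal}.
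\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}(c)]
Suppose first that $\lambda\ge0$. Parts (a) and (b), with $p=2$, give $\sum_ka_k\min(1,k\delta^2)\asymp\m(\delta)$. Letting $\delta\to0$ shows that $a_\infty>0$ when $\lambda>0$. When $\lambda=0$, the choice $\delta=K^{-1/2}$ gives $A(K)\le C/\log K$. The choice $\delta=1/K$ gives $A(K)+C/K\ge c/\log K$.

Now let $\lambda<0$. By \eqref{Mp}, the nugget vanishes for $f$ and also for the identity function. So $X_t$ is a function of the innovations up to time $t$. Rotating every pair $(\eta_t,\xi_t)$ through the angle $\delta$ defines a group $\mathcal R_\delta$ of isometries of each $L^q$. Put $\Delta=\Delta_\delta=\mathcal R_\delta-1$ and $X_t^j=\mathcal R_{j\delta}X_t$. Each $X^j$ solves the evolutionary equation with rotated innovations, and $(X^i,X^j)$ is the stationary pair at angle $|i-j|\delta$.

\emph{Upper bounds for higher differences.} We prove by induction on $m$ that
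\begin{equation}\label{Hm}
E[W(X_0)|\Delta^mX_0|^q]\le C\delta^\kappa\qquad\text{for all }q>\kappa/m.
\end{equation}
For $m=1$ this follows from \eqref{Mp}. Let $m\ge2$ and $q>\kappa/m$. For $\phi\in\{f,g\}$, put $\Omega_\phi=\Delta^m\phi(X)-\phi'(X)\Delta^mX$, omitting the time index. We first show that
\begin{equation}\label{rem}
E[W(g(X))|\Omega_\phi|^q]\le C\delta^\kappa.
\end{equation}
The integrand is always at most $C\max_{j\le m}W(X^j)$. If $\{X^0,\dots,X^m\}$ has diameter greater than $2$, this maximum is at most $\sum_{i,j}W(X^i)|X^i-X^j|^{\kappa+1}$. By the case $m=1$, that event contributes $O(\delta^\kappa)$.

On the complementary event, put $R=\max|\Delta^iX^j|^{1/i}$, the maximum being over $1\le i<m$ and $0\le j\le m-i$. Then $R\le C$ and $|\Delta^mX|\le2R^{m-1}$. Expand $\phi(X^j)$ about $X$ to order $m-1$, and substitute
\[
X^j-X=\sum_{i=1}^m\binom ji\Delta^iX.
\]
A nonlinear term $\prod_l\Delta^{i_l}X$ is multiplied by a polynomial in $j$ of degree $\sum_li_l$. The $m$th difference annihilates it if $\sum_li_l<m$. Otherwise the product is $O(R^m)$. The Taylor remainder is of the same order, so $|\Omega_\phi|\le C(1+|X|)^CR^m$. On this event the integrand in \eqref{rem} is therefore at most
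\[
C\sum_{i<m}\sum_jW(X^j)|\Delta^iX^j|^{mq/i}.
\]
Since $mq/i>\kappa/i$, the induction hypothesis proves \eqref{rem}.

Consequently
\[
\Delta^mX_{t+1}=g'(X_t)\Delta^mX_t+\Xi_{t+1},\qquad E[W(X_{t+1})|\Xi_{t+1}|^q]\le C\delta^\kappa,
\]
where $\Xi_{t+1}$ is the sum of $\Omega_g$ at time $t$ and $\Delta^m\eta_{t+1}$. The latter is normal with standard deviation at most $\delta^m$. If $q<\kappa$, the spectral radius of $\K_q$ is less than one, so
\[
E\Big[W(X_0)\prod_{t=-T}^{-1}|g'(X_t)|^q\,\Big|\,(\eta_t,\xi_t)_{t\le-T}\Big]\le Ce^{-cT}W(X_{-T}).
\]
Iterate the recursion backwards and sum, using Minkowski's inequality for $q\ge1$ and subadditivity for $q<1$. This proves \eqref{Hm} for $\kappa/m<q<\kappa$. For $q>\kappa$, it follows from $|\Delta^mX|\le C\sum_j|X^j-X|$. The value $q=\kappa$ follows by interpolation.

Let $\Psi=f(X_0)$, and fix $m\ge2$ with $2m>\kappa$. Then \eqref{Hm} and \eqref{rem} give $E|\Delta^m\Psi|^2\le C\delta^\kappa$.

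\emph{Lower bounds for higher differences.} We use the argument of Marchaud's inequality. Fix $q>\max(2,\kappa)$ and put $\omega_j(\delta)=\sup_{0<x\le\delta}\|\Delta_x^j\Psi\|_q$. Part (b) gives $\omega_1(\delta)\asymp\delta^{\kappa/q}$, and hence $\omega_j(\delta)\le C\delta^{\kappa/q}$.

The identity $\Delta_{2x}^j=\Delta_x^j(2+\Delta_x)^j$ gives $\omega_j(\delta)\le\frac12\omega_j(2\delta)+C\omega_{j+1}(\delta)$. Iterating,
\[
\omega_j(\delta)\le C2^{-N(1-\kappa/q)}\delta^{\kappa/q}+C\omega_{j+1}(2^N\delta).
\]
With $N$ large and fixed, induction on $j$ gives $\omega_j(\delta)\ge c\delta^{\kappa/q}$ for every $j$. Next,
\[
(E|\Delta_x^m\Psi|^q)^2\le E|\Delta_x^m\Psi|^2\;E|\Delta_x^m\Psi|^{2q-2}\le Cx^\kappa E|\Delta_x^m\Psi|^2.
\]
Therefore $\sup_{x\le\delta}E|\Delta_x^m\Psi|^2\ge c\delta^\kappa$.

\emph{The tail.} By Mehler's formula, $\operatorname{Cov}(\mathcal R_\delta\Psi,\Psi)=\sum_ka_k\cos^k\delta$. Write $\cos^k\delta=Ee^{i\delta S_k}$, where $S_k$ is a simple random walk. Then
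\[
E|\Delta^m\Psi|^2=\sum_ka_kE|e^{i\delta S_k}-1|^{2m}\asymp\sum_ka_k\min(1,k\delta^2)^m,
\]
by Khintchine's inequality from above and Jensen's from below. The last sum is increasing in $\delta$, so our two bounds show that it is of exact order $\delta^\kappa$. Taking $\delta=K^{-1/2}$ gives $A(K)\le CK^{-\kappa/2}$. Taking $\delta=\eps K^{-1/2}$ gives
\[
c\eps^\kappa K^{-\kappa/2}\le A(K)+\eps^{2m}\sum_{k<K}a_k(k/K)^m\le A(K)+C\eps^{2m}K^{-\kappa/2}.
\]
A small fixed $\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:paths}]
Part (b) follows from \eqref{escape}. Indeed, the difference of the states is $D+\zeta$, the ratio $\zeta/\delta$ is tight, and $\delta\ge c|v|$ for small $v$.

For (a), let $R_t=\sum_{j\ge0}\theta^j(b+\sup_{|s|\le1}|\eta_{t-j}(s)|)$. For $0\le\varrho\le1$ define compact intervals
\[
I_t^{\varrho,0}=[-R_t,R_t],\qquad I_t^{\varrho,T+1}=g(I_{t-1}^{\varrho,T})+\{\eta_t(s):|s|\le\varrho\}.
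\]
They are stationary and ergodic in $t$. They almost surely contain $X_t(s)$ for each $|s|\le\varrho$. As $T\uparrow\infty$ and $\varrho\downarrow0$, they decrease to intervals $I_t$ satisfying $I_t=g(I_{t-1})+\eta_t(0)$.

We show that $I_t$ is a single point, following the scheme of \cite{FGS}. Let $j_\eps(x)=\sup_{|y-x|\le\eps}|g'(y)|$. For small $\eps$ we have $E\log j_\eps(X_0)<0$, so $\prod_{t=0}^Tj_\eps(X_t)\to0$ almost surely. Hence the future maps $g+\eta_t(0)$ shrink the length of some rational interval around $X_0(0)$ to zero. By countability, some deterministic open interval $I^*$ is shrunk in this way with positive probability.

By (A4), given $I_0$, there is positive probability that the innovations first contract it and then place it inside $I^*$. So $|I_t|\to0$ with positive probability. The ergodic theorem now forces $|I_0|=0$ almost surely.

By monotone convergence, we can fix $\varrho>0$, $T$ and $\eps>0$ such that $B_t=\eps+\sup_{I_t^{\varrho,T}}|g'|$ has $E\log B_0=-c<0$. Almost surely, uniformly in $-N\le i\le j\le0$,
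\[
\prod_{t=i}^{j-1}B_t\le e^{o(N)-c(j-i)}.
\]
Over the same range of times, $R_t$ and the derivatives of $\eta_t$ of any fixed order up to $k$ are $e^{o(N)}$ on $\{|s|\le\varrho\}$.

Let $X^{(N)}$ be the solution started from zero at time $-N$. On $\{|s|\le\varrho\}$ it stays in $[-R_t,R_t]$, and it lies in $I_t^{\varrho,T}$ after $T$ steps. For a nonzero multi-index $\alpha$ of order at most $k$,
\[
\partial^\alpha X^{(N)}_{t+1}=g'(X^{(N)}_t)\,\partial^\alpha X^{(N)}_t+\Phi_{\alpha,t}+\partial^\alpha\eta_{t+1}.
\]
Here $\Phi_{\alpha,t}$ is a polynomial in lower-order derivatives of $X_t^{(N)}$ and in derivatives of $g$ at $X_t^{(N)}$. Induction on $|\alpha|$ gives $|\partial^\alpha X_t^{(N)}|\le e^{o(N)}$. Subtracting the recursions for $N$ and $N+1$, a second induction, starting at $\alpha=0$, gives
\[
\sup_{|s|\le\varrho}\big|\partial^\alpha(X_t^{(N+1)}-X_t^{(N)})\big|\le e^{o(N)-c(N+t)}.
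\]
So $X_0^{(N)}$ converges in $C^k$ on this ball. The same contraction shows that its limit at each $s$ is almost surely $X_0(s)$. Cover $\R^d$ by countably many translates of the open ball. The claim for $Y_t$ follows from the chain rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $\tau^2$ be the kriging variance of $\eta_0(0)$ given $\eta_0$ on $S_h$. Reveal all states and innovations on $S_h$, the fields $\epsilon_t$, and the measurement errors. By the conditional independence in the proof of Theorem \ref{thm:cov}(a), the revealed states add nothing to the revealed innovations, and $F_0^{(\infty)}(0)$ has conditional mean zero.

Two conditionally independent copies of the sequence $\eta_\cdot(0)$ have coordinatewise correlation $1-\tau^2$. As in \cite{HY,BA}, Mehler's formula gives
\begin{equation}\label{oracle}
\Bh\ge\sum_{1\le k\le\infty}a_k\{1-(1-\tau^2)^k\}\ge a_\infty.
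\end{equation}
The first inequality is an equality if $f$ is one-to-one and $c_\epsilon=\varsigma=0$, since the data then determine everything revealed.

For the upper bound, average $Z_0(s)$ over the stations with $|s|\le\sqrt h$. The field $Y_0-F_0^{(\infty)}$ is mean square continuous. The variables $F_0^{(\infty)}(s)+\varsigma e_0(s)$ are uncorrelated, and the number of stations used tends to infinity. So the error tends to $a_\infty$. Now apply Theorem \ref{thm:cov}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
The error of an affine predictor is at least the sum of the errors that its weights make on the uncorrelated fields $F^{(k)}$ in \eqref{chaos}. Each $F^{(k)}$ has separable covariance. Its purely spatial kriging residual is therefore uncorrelated with its station values at all times. Hence $\Lh\ge\sum_ka_k\tau_k^2$, where $\tau_k^2$ is the kriging variance for the correlation $\rho^k$.

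On bounded sets $0<\rho(v)\le e^{-c|v|^2}$. So for $k\ge Ch^{-2}$, the correlation matrix on $S_h\cup\{0\}$ has off-diagonal row sums at most $1/2$. Its smallest eigenvalue, and hence $\tau_k^2$, is at least $1/2$. Together with \eqref{oracle}, this gives
\begin{equation}\label{linlow}
\Lh\ge c\max\{A(Ch^{-2}),\tau^2\}.
\end{equation}

For the upper bound, use the predictor
\begin{equation}\label{extrap}
\sum_{j=1}^m(-1)^{j+1}\binom mjY_0(jv),\qquad v=(h,0,\dots,0).
\end{equation}
Its residual is an $m$th difference. Its error on $F^{(k)}$ is $a_kE|e^{ihS_k}-1|^{2m}$. Here $S_k$ is now a sum of $k$ independent copies of a symmetric variable $\omega$ with characteristic function $x\mapsto\rho(x,0,\dots,0)$.

For $1<\nu<\infty$ we have $P(|\omega|>x)\le Cx^{-2\nu}$. Take $m>\max(\nu,\kappa/2)$, truncate the summands at $1/h$, and apply Rosenthal's inequality. This gives
\begin{equation}\label{ros}
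E|e^{ihS_k}-1|^{2m}\le C\min\{1,(kh^2)^m+kh^{2\nu}\}.
\end{equation}
For $\nu=\infty$ the variable $\omega$ is normal, and the bound holds for every $m$ without the term $kh^{2\nu}$. The case $k=1$ bounds $\tau^2$, and in the same way the error on $\epsilon_0$, by $Ch^{2\nu}$. When $\nu=\infty$, it bounds them by $Ch^{2m}$.

For $\nu<\infty$ we also have $\tau^2\ge ch^{2\nu}$. To see this, let $\phi$ be a smooth bump supported in the open unit ball with $\phi(0)=1$. Then $\phi(\cdot/h)$ vanishes on $S_h$. Its norm in the reproducing kernel space $H^{\nu+d/2}$ is at most $Ch^{-\nu}$, so $1\le C\tau h^{-\nu}$.

Now sum \eqref{ros} against $a_k$, using Theorem \ref{thm:cov}(c). For $\lambda=0$ the sum is at most $C\sum_ka_k\min(1,kh^2)\le C/\log(1/h)$. For $\lambda<0$ it is at most
\[
Ch^\kappa+Ch^{2\nu}\sum_{k\le h^{-2}}ka_k\le Ch^{\min(\kappa,2\nu)},
\]
where we used $\nu>1$, and the second term is absent if $\nu=\infty$. With \eqref{linlow}, this proves (a).

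For (b), equality in \eqref{oracle} gives
\[
\Bh\asymp\sum_ka_k\min(1,k\tau^2)=\tau^2\int_0^{\tau^{-2}}A(\max(K,1))\,dK.
\]
Insert $A(K)\asymp K^{-\kappa/2}$ and the bounds for $\tau^2$.
\end{proof}

The last proof needs exponential forgetting of the initial state. The argument for it is that of the weak Harris theorem \cite{HMS}.

\begin{lemma}\label{lem:forget}
Let $\lambda<0$ and $\gamma=\min(1,\kappa)/2$. For the pair chain with common innovations, that is, with $\delta=0$, we have $E_z\min(1,r_T)^\gamma\le Ce^{-cT}w$.
\end{lemma}
\begin{proof}
By \eqref{chi} and \eqref{key}, there is $r_*\le1$ such that $Q(\chi_\gamma r^\gamma)\le(1-c)\chi_\gamma r^\gamma$ for $r\le r_*$. Put $H=\min\{1,\chi_\gamma(r/r_*)^\gamma\}$. Then $H\ge\min(1,r)^\gamma$. Also $QH\le H$ everywhere, and $QH\le(1-c)H$ on $\{H<1\}$.

There is $C_0$ with $Q^Tw\le w/2+C_0$ for all $T\ge1$. By Lemma \ref{lem:collapse}, some $T_0$ satisfies $Q^{T_0}H\le(1-c)H$ on $\{w\le4C_0\}$. Outside that set, $Q^{T_0}w\le3w/4$. For small $\eps$, the Cauchy--Schwarz inequality therefore gives
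\[
Q^{T_0}\sqrt{H(1+\eps w)}\le(1-c')\sqrt{H(1+\eps w)}
\]
everywhere. Iterate, and use $H\le\sqrt{H(1+\eps w)}\le2w$ and $QH\le H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:posterior}(a)]
For the lower bound, write $\epsilon_0(s)$ as $\epsilon_0(0)c_\epsilon(s)/c_\epsilon(0)$ plus an independent field. Reveal that field, all states, and all $\epsilon_t$ with $t\ne0$. The conditional variance of $\epsilon_0(0)$ given the data is still at least $\{1/c_\epsilon(0)+n/\varsigma^2\}^{-1}$.

For the upper bound, put $\ell=\log n$, $T=\lceil\ell^2\rceil$ and $\eps=e^{-\ell^3}$. Fix $\theta\in(|\beta_{1g}|,1)$. Tildes denote an independent draw of all the variables from the fitted model, whose law we write as $\widetilde P$.

\emph{Step 1: cells.} A centered Gaussian field with kernel $\sigma^2e^{-a|x-y|^2}$ has the expansion
\[
\sigma e^{-a|x|^2}\sum_\alpha N_\alpha\frac{(2a)^{|\alpha|/2}x^\alpha}{\sqrt{\alpha!}},
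\]
with independent standard normal $N_\alpha$. Each basis function is bounded by $\sigma$. Except with probability $n^{-3}$, we have $|N_\alpha|\le\ell+|\alpha|$ for all $\alpha$. On this event, the terms with $|\alpha|>\ell^5$ contribute at most $\eps/4$ on $\{|x|\le\ell^2\}$. Rounding the other coefficients partitions the event into at most $\exp(\ell^C)$ cells. Two functions in the same cell differ by at most $\eps$ on $\{|x|\le\ell^2\}$.

Apply this to $f$, $g$, $\epsilon_0$ and $\eta_t$ for $-T<t\le0$. For $g$, intersect the cells with the event $\{|g(x)|\le\theta|x|+\ell\text{ for all }x\}$. By the Gaussian tail bound for suprema over unit intervals, this event fails with probability at most $n^{-3}$.

The cells of probability less than $n^{-3}\exp(-\ell^C)$ have total probability at most $n^{-3}$. Call the other cells \emph{heavy}. By the Borel--Cantelli lemma, $\Pi$-almost every $f$ and $g$ lie in heavy cells for all large $n$. Fix such a pair with $\lambda<0$. With probability at least $1-C/n$, the fields $\epsilon_0$ and $\eta_t$, $-T<t\le0$, also lie in heavy cells, and $|\eta_t|\le\ell$ and $|X_0|\le\ell^2$ on $\mathcal S$.

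\emph{Step 2: prior mass near the true surface.} We claim that, with probability at least $1-C/n$ over the true process,
\begin{equation}\label{mass}
\widetilde P\Big(\sum_{s\in\mathcal S}|\widetilde Y_0(s)-Y_0(s)|^2\le1\Big)\ge\exp(-\ell^C).
\end{equation}
Let $\mathcal A$ be the event that $\tilde g$ is in the cell of $g$ and $\max_{\mathcal S}|\widetilde X_{-T}|\le C_1\ell$. For large $C_1$, the growth bound on $\tilde g$ and a union bound give the second condition conditional probability at least $1/2$, whatever $t_0$ is. So $\widetilde P(\mathcal A)\ge\exp(-\ell^C)$. The event $\mathcal A$ does not depend on the true innovations.

Let $\overline X$ start from $\widetilde X_{-T}$ and evolve with the true $g$ and the true innovations. Under $P\otimes\widetilde P(\cdot\mid\mathcal A)$, Lemma \ref{lem:forget} shows that
\begin{equation}\label{close}
\max_{s\in\mathcal S}|\overline X_0(s)-X_0(s)|\le1/n
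\end{equation}
fails with probability at most $Cn^{1+\gamma}e^{C\ell-cT}\le n^{-2}$. By Markov's inequality, outside a set of true processes of probability $2n^{-2}$, \eqref{close} has $\widetilde P(\cdot\mid\mathcal A)$-probability at least $1/2$.

Require also that $\tilde f$, $\tilde\epsilon_0$ and $\tilde\eta_t$, $-T<t\le0$, lie in the cells of their true counterparts. These $T+2$ events are independent of each other and of $(\tilde g,\widetilde X_{-T})$. So all our requirements together have probability at least $\exp(-\ell^C)$, with a larger $C$.

When they hold, $\widetilde X_t$ and $\overline X_t$ stay in $[-C\ell,C\ell]$ for $-T\le t\le0$. On $[-\ell^2,\ell^2]$, the functions $f$ and $g$ have Lipschitz constants at most $\ell^C$. Hence $|\widetilde X_0-\overline X_0|\le2\eps T\ell^{CT}\le1/n$ on $\mathcal S$. With \eqref{close}, this gives $|\widetilde Y_0-Y_0|\le\ell^C/n$ on $\mathcal S$, and \eqref{mass} follows.

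\emph{Step 3: from prior mass to prediction.} Let $q$ be the law of $(\widetilde Z_0(s_i))_{i\le n'}$. Let $q_i$ be the conditional law of its $i$th coordinate, evaluated at $Z_0(s_1),\dots,Z_0(s_{i-1})$. Fix $\mathbf y=(Y_0(s_i))_i$ satisfying \eqref{mass}. Restrict the mixture $q$ to the event in \eqref{mass} and use convexity of the Kullback--Leibler divergence. With the chain rule, this gives
\[
\sum_iE\big[\operatorname{KL}\big(N(y_i,\varsigma^2)\,\|\,q_i\big)\,\big|\,\mathbf y\big]=\operatorname{KL}\big(N(\mathbf y,\varsigma^2I)\,\|\,q\big)\le\ell^C+\frac1{2\varsigma^2}.
\]

Let $\mu_i$ be the median of $q_i$, and let $\Phi$ be the standard normal distribution function. The total variation distance between $N(y_i,\varsigma^2)$ and $q_i$ is at least $|\Phi((\mu_i-y_i)/\varsigma)-\frac12|\ge c\min(1,|\mu_i-y_i|)$. By Pinsker's inequality, and counting the exceptional event of probability $C/n$,
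\[
\sum_iE\min\{1,|\mu_i-Y_0(s_i)|^2\}\le\ell^C.
\]
If $\bar\mu$ is $\mu$ truncated to $[-\ell^2,\ell^2]$, then
\[
(\bar\mu-y)^2\le4\ell^4\min(1,|\mu-y|^2)+4y^2\one_{\{|y|>\ell^2\}}.
\]
Since $f$ grows at most linearly, $Y_0(s)$ has exponential moments, and the last term has mean $O(1/n)$.

Both the true and the fitted model are spatially stationary. So $(m_i,Y_0(0))$ has the law of $(\bar\mu_i,Y_0(s_i))$. Jensen's inequality and $n'\asymp n$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:posterior}(b)]
Let $\Psi=f(X_0)$, and let $P_T$ be conditional expectation given the last $T$ innovations at the same site. Apply Lemma \ref{lem:forget} to two independent stationary initial states, and then use H\"older's inequality. This gives $\|\Psi-P_T\Psi\|_2\le Ce^{-cT}$.

The operator $P_T$ commutes with the chaos projections, and $P_TF_0^{(k)}$ is independent of $F_{-T}^{(k)}$. Hence
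\[
\sum_k|a_k(T)|\le\sum_k\|F_0^{(k)}-P_TF_0^{(k)}\|_2\,\|F_0^{(k)}\|_2\le Ce^{-cT}.
\]
For large $K\le h^{-2}$, let $F^>=\sum_{k\ge K}F^{(k)}$. The covariance matrix of $F^>$ on $h\Z^d\times\Z$ has absolute row sums at most
\[
\sum_{v\in h\Z^d}\rho(v)^K\sum_{j\in\Z}\min\{A(K),Ce^{-c|j|}\}\le CnK^{-d/2}A(K)\log K.
\]

Consider an affine predictor with weight vector $\mathbf w$. Its error is at least $\varsigma^2|\mathbf w|^2$ plus its error on $F^>$. If $|\mathbf w|^2\le cK^{d/2}/(n\log K)$ with $c$ small, the weighted sum of the values of $F^>$ has variance at most $A(K)/4$. Since $F_0^>(0)$ has variance $A(K)$, the error on $F^>$ is then at least $A(K)/4$. Thus
\[
\Lh\ge c\min\big\{K^{-\kappa/2},\,K^{d/2}/(n\log K)\big\}.
\]
The choice $K=(n\log n)^{2/(\kappa+d)}$ is at most $h^{-2}$ for large $n$, and it gives the lower bound.

For the upper bound, take $2m>\kappa$ and replace $Y_0$ by $Z_0$ in \eqref{extrap}. Average this predictor over all $v\in h\Z^d$ with $0<|v|\le H$. By \eqref{ros} with $|v|$ in place of $h$, isotropy and Jensen's inequality, the error on $Y_0$ is at most $CH^\kappa$. Each station is used at most $m$ times, so the measurement errors contribute at most $C/(nH^d)$. Take $H=n^{-1/(\kappa+d)}$.
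\end{proof}

\end{document}
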